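# Risk-Sensitive Coverage in Symmetric Metrics: Bi-Criteria Guarantees Independent of Graph Size and Service Levels

Claude

*Autonomous unpublished manuscript*

***Abstract*— Suppose that robots can fail on every edge they cross. The Risk-Sensitive Coverage (RSC) problem asks for the smallest team that visits each of $V$ nodes with a prescribed probability while each robot survives with probability at least $p_s$. Jorgensen, Chen, Milam and Pavone obtained the approximation ratio $\frac{\lambda}{p_s}(1+\ln(\lambda\Delta_K/p_s))$, where $\lambda$ is the factor of an orienteering routine and $\Delta_K$ is unbounded even on four nodes. We consider undirected graphs in which robots may revisit nodes. With all constraints met exactly, we obtain the ratio $O(\log\log(4/p_s)+\min\{\log 2V,\log^2 2K^*\})$, where $K^*$ is the optimal team size. If the survival threshold may drop to $\max\{e^{-\epsilon}p_s,\,p_s^{1+\epsilon}\}$, we meet every visit threshold with $O(\log\log(4/p_s)+(\log\log(4/\epsilon))^2)\,K^*$ robots. For fixed $p_s$ and $\epsilon$ this is a constant factor, whatever the graph and the visit thresholds. Both guarantees extend to partial coverage. The algorithms are deterministic and run in time polynomial in the input length, $\ln(1/p_s)$ and the optimal team size.**

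## I. Introduction

Imagine sending robots through a storm to inspect places where people may be stranded. Any robot can be lost on the way. An important site may therefore need several robots, and a robot is worth more to a site if it gets there early. The operator wants to meet a service level at every site with few robots, none of which takes too much risk.

Jorgensen, Chen, Milam and Pavone [1] formalized this task as the RSC problem and treated it as submodular set cover. Their greedy algorithm uses at most

$$\frac{\lambda}{p_s}\left(1+\ln\frac{\lambda\Delta_K}{p_s}\right)K^* \tag{1}$$

robots, where $\Delta_K$ is the gain of the first chosen path divided by the gain of the last. Their main theorem also bounds each prefix of the greedy solution against the smallest team with equal coverage. The factor $1/p_s$ in (1) comes from ignoring when a site is reached. The logarithm comes from treating paths as arbitrary sets.

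We address both losses by using the metric structure of the problem. First we show that, up to a constant factor, a visit threshold can be expressed by counting visits that incur a bounded detour. Then we show that fractional solutions to such counting problems can be rounded with constant loss, even when every site needs a different number of visits.

*Related work:* The bound (1) builds on Wolsey's analysis [2], and we know of no later improvement for the RSC. The guarantee $1-e^{-p_s/\lambda}$ for the companion maximization problem [3] also deteriorates linearly as $p_s\to0$.

When every visit threshold equals $p_s$, one visit per site suffices and the RSC becomes distance-constrained vehicle routing. For that problem Nagarajan and Ravi [4] grouped sites by slack and obtained the ratio $O(\log(1/\epsilon))$ with a $1+\epsilon$ violation of the length bound. Friggstad and Swamy [5] obtained $O(\log D/\log\log D)$ for integer lengths and length bound $D$. They did so through a constant-factor rounding for *regret-bounded* routing, whose constant was improved in [6], [7]. These results require only one visit per site.

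The closest precursor of our rounding theorem is [5]. We keep its plan of sending an acyclic flow through selected sites and attaching the others, which uses a path decomposition of Blum et al. [8]. To handle multiple visits we add Jain's iterative rounding [9] and the arborescence packing theorem of Bang-Jensen, Frank and Jackson [10], which Post and Swamy [11] applied to routing. Our rule for selecting sites resembles clustering in facility location [12]. Zhao and Xiao [13] also order sites by demand to construct tours with prescribed visit counts. Their construction works in directed graphs and uses demands at least as large as the number of nodes, whereas we must handle small demands. We also borrow the concatenation of geometrically growing tours from [14], and the separation of heavily and lightly covered elements from [15].

*Statement of contributions.* This paper makes four contributions. Robots may revisit nodes throughout, and the first three contributions concern undirected graphs.

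First, we round fractional covers by regret-bounded paths with arbitrary integer demands, losing a factor of 31 (Theorem 1).

Second, we approximate the RSC within $O(\log\log(4/p_s)+\min\{\log 2V,\log^2 2L,\log^2 2K^*\})$, where $L$ counts the scales of slack in the instance (Theorem 2). Compared with (1), the parameter $\Delta_K$ disappears, and the factor $1/p_s$ becomes an additive, doubly logarithmic term. Slightly relaxing the survival threshold removes all dependence on the graph (Corollary 1).

Third, we obtain the same guarantees for any given partial coverage target (Theorem 3).

Fourth, we give a weaker guarantee for directed graphs, which is logarithmic in $V$ and doubly logarithmic in the thresholds (Theorem 4).

These are worst-case asymptotic improvements. Our constants are large, and we report no experiments. On a particular instance (1) may be smaller, and running both algorithms gives the better bound.

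*Organization.* Section II collects the tools, and Section III defines the problem. Section IV presents the algorithm, its guarantees, its complexity and its variants. Section V concludes.

## II. Background

We write $\log$ for the base-two logarithm. Powers of two may have negative exponents. A *weighting* $x$ assigns nonnegative rational weights to finitely many objects. For a weighting of paths, $x(j)$ is the total weight of the paths containing $j$. Lists of paths may contain repetitions.

### A. Paths and regret

Let $d$ be a symmetric metric, with zero distances allowed, on a root $v_s$ and a set of *sites*. Put $D_u=d(v_s,u)$ and

$$c(u,v)=D_u+d(u,v)-D_v .$$

The function $c$ is nonnegative, obeys the triangle inequality, and has $c(v_s,v)=0$. A walk from $v_s$ to $u$ of length $\tau$ has $c$-length $\tau-D_u$.

A *rooted path* $P$ consists of $v_s$ followed by zero or more distinct sites. The *arrival time* $\tau_j(P)$ is the length of $P$ up to $j$, and the *regret* of $j$ is $\tau_j(P)-D_j$. Regret is nondecreasing along $P$. Its final value $c(P)$ is the regret of $P$. Deleting sites increases neither arrival times nor regrets.

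The next two lemmas are from [5], [8]. We include their short proofs.

*Lemma 1 (Splitting):* Let $P$ be a rooted path and $R>0$. For $i\ge0$, let *piece $i$ of $P$ at scale $R$* consist of $v_s$ followed by the sites whose regret lies in $[iR,(i+1)R)$. Each piece has regret less than $R$, and at most $1+c(P)/R$ pieces contain a site.

*Proof:* The sites of a piece are consecutive on $P$, and the edge from $v_s$ to the first of them has $c$-length zero. ■

*Lemma 2 (Blocks):* The sites of a rooted path $P$ can be partitioned into subpaths, called *blocks*, of total length at most $\frac32c(P)$, so that $D_u<D_v$ whenever $u$ lies in an earlier block than $v$.

*Proof:* Cut between two consecutive sites whenever every site before the cut has smaller $D$ than every site after it. Consider a block from $u$ to $u'$ of $c$-length $\gamma$. Its length is $\gamma+D_{u'}-D_u$.

Take any $y\in(D_u,D_{u'})$ that is not a value of $D$. Some edge $(a,b)$ of the block has $D_a>y>D_b$. Otherwise all sites of $P$ below $y$ would precede all sites above $y$, and the block would have been cut. Hence $D_{u'}-D_u\le\sum(D_a-D_b)^+$, summed over the edges of the block. Symmetry gives $c(a,b)\ge2(D_a-D_b)$, so this sum is at most $\gamma/2$. ■

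### B. Orienteering, network design and arborescences

We use three published results.

**Orienteering [16].** Given a symmetric metric, two endpoints, a feasible length budget and nonnegative node rewards, one can find in polynomial time a path within the budget whose reward is at least $1/\lambda$ times the maximum. Here $\lambda$ is an absolute constant. The reduction from general to unit rewards is recalled in [5, Sec. 2].

**Iterative rounding [9].** Let $f$ be a nonnegative integer function on the vertex sets of a complete graph with nonnegative edge costs. Suppose that $f(\emptyset)=0$, that $f$ is invariant under complementation, and that all $S,T$ satisfy

$$f(S)+f(T)\le\max\{f(S\cap T)+f(S\cup T),\ f(S\setminus T)+f(T\setminus S)\}. \tag{2}$$

If an edge vector $y\ge0$ has total at least $f(S)$ across every cut $S$, then so does an integer vector costing at most twice as much. Such a vector can be found in polynomial time, given a separation routine for the cut constraints.

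**Arborescence packing [10], [11].** Consider a directed multigraph in which every vertex other than the root $v_s$ has in-degree at least its out-degree. Let $\kappa(v)$ be the maximum number of arc-disjoint paths from $v_s$ to $v$. For each integer $K\ge1$ there are $K$ arc-disjoint out-arborescences rooted at $v_s$, not necessarily spanning, such that each $v$ lies in at least $\min\{K,\kappa(v)\}$ of them. They can be found in time polynomial in $K$ and the size of the graph.

### C. A multiplicative greedy routine

The following is a standard multiplicative-weights argument; compare [17].

*Lemma 3 (Greedy covering):* Let each object $Q$ of a family have a vector $a(Q)\in[0,2]^n$. Suppose that some weighting of total weight $\kappa$ has $\sum_Qx_Qa_j(Q)\ge1$ for all $j$. Suppose also that an oracle maximizes $\pi\cdot a(Q)$ within a factor $\lambda$ for any $\pi\ge0$. Put $M=\lceil\log 2n\rceil$. Then at most $\lceil8\lambda\kappa M\rceil$ oracle calls produce a list $Q_1,Q_2,\dots$ with $\sum_ia_j(Q_i)\ge M$ for all $j$.

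*Proof:* Maintain $\pi_j=\prod_i(1-a_j(Q_i)/4)$, and append the oracle's answer for $\pi$ until $\sum_j\pi_j\le2^{-M}$. By averaging, some $Q$ has $\pi\cdot a(Q)\ge\sum_j\pi_j/\kappa$. Each step therefore multiplies $\sum_j\pi_j$ by at most $1-1/(4\lambda\kappa)$. Since $ne^{-2M}\le2^{-M}$, the routine stops within the stated number of steps. Finally, $1-a/4\ge2^{-a/2}$ on $[0,2]$, so $\pi_j\le2^{-M}$ implies $\sum_ia_j(Q_i)\ge2M$. ■

## III. Problem Statement

### A. The RSC problem

An undirected graph on $V$ nodes has survival probabilities $\omega(e)\in(0,1]$ on its edges, and all traversals are independent trials. Robots travel from $v_s$ to $v_t$. Each must arrive with probability at least $p_s\in(0,1]$. Each node $j$ must be visited with probability at least $p_v(j)\in[0,1)$, where $p_v(v_s)=0$. We write $K^*$ for the minimum number of robots.

Give edge $e$ the length $-\ln\omega(e)$, let $d$ be the shortest-path metric, and put $B=\ln(1/p_s)$. The sites are the nodes with $p_v(j)>0$, and we assume that there is at least one. If $v_t$ is a site, we represent that site by a separate point at distance zero from $v_t$.

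*We allow robots to revisit nodes.* A *route* is a rooted path followed by $v_t$, with total length at most $B$. Every feasible walk shortcuts to a route, and every route expands to a feasible walk. Neither operation delays a first visit, so it suffices to consider routes.

The formulation in [1] uses simple paths. Our results apply to it when the graph is complete and the edge lengths obey the triangle inequality. The only possible repetition is then an intermediate visit to $v_t$. We can delete that visit and add a direct path from $v_s$ to $v_t$, at most doubling the team. Our results do not cover simple paths in arbitrary graphs. In that setting the oracle required for (1) would approximate the longest path, so it has no polynomial-time implementation with constant $\lambda$ unless P = NP [18].

The *slack* of site $j$ is

$$\sigma_j=B-D_j-d(j,v_t).$$

We assume that the instance is feasible, so all slacks are nonnegative. A site has regret at most $\sigma_j$ on every route. Conversely, a rooted path extends to a route if its regret is at most the slack of its last site.

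Call $j$ *tight* if $\sigma_j<1$, and *loose* otherwise. Let $\hat\sigma_j$ be $\sigma_j$ rounded down to a power of two, with zero left unchanged. Let $L$ be the number of distinct values of $\hat\sigma_j$ among tight sites, or $1$ if there are no tight sites.

### B. Example

Take the four-node example of [1]. It has two paths of two edges each, with $\omega=0.9$ and $p_s=0.8$. If the two middle nodes have thresholds $0.9$ and $0.9+\delta$, then $\Delta_K$ grows like $1/\delta$, and (1) diverges as $\delta\to0$. Both sites have the same slack, so $L=1$ for every $\delta$.

Arrival times matter even when $p_s$ is large. A threshold of $1-10^{-6}$ needs six robots if each fails before arrival with probability $0.1$. It needs only one if that probability is $10^{-6}$. A guarantee independent of the thresholds must account for such very early visits.

### C. Variants

*Partial coverage.* For a team $X$, let $g(X)=\sum_j\min\{p_v(j),\mathbb P(X\text{ visits }j)\}$. This is the coverage function of [1]. Given a target $0<G\le\sum_jp_v(j)$, we seek a smallest team with $g(X)\ge G$. We write $K_G^*$ for its size.

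*Directed graphs.* Here edges have directions, so $d$ may be asymmetric.

## IV. Algorithm

Section IV-A expresses the visit thresholds as linear constraints on *bundles* of paths. Section IV-B rounds fractional solutions. Sections IV-C to IV-E give the algorithm, its guarantees and its complexity, and Section IV-F treats the variants.

### A. Reduction to covering by bundles

A robot with arrival time $\tau$ reaches its site with probability $e^{-\tau}$. Define

$$w(\tau)=-\ln(1-e^{-\tau}),\qquad b_j=-\ln(1-p_v(j)),\qquad h_j(\tau)=\min\{1,w(\tau)/b_j\},$$

with $h_j(0)=1$. For a route $\rho$, write $h_j(\rho)=h_j(\tau_j(\rho))$ if $j\in\rho$, and $h_j(\rho)=0$ otherwise. By independence, a team $X$ meets the threshold of $j$ exactly when

$$\sum_{\rho\in X}h_j(\rho)\ge1. \tag{3}$$

The function $w$ is decreasing. For $\tau>0$ and $u\ge0$ it satisfies

$$w(\tau+u)\le e^{-u}w(\tau), \tag{4}$$

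$$w(\tau)\ge\ln(1/\tau),\qquad w(\tau/2)\le w(\tau)+\ln2, \tag{5}$$

$$w(\tau)\le e^u(1+u/\tau)\,w(\tau+u). \tag{6}$$

Inequality (4) follows from $w(\tau)=\sum_{n\ge1}e^{-n\tau}/n$. For (5), use $1-e^{-\tau}\le\tau$ and $1-e^{-\tau}\le2(1-e^{-\tau/2})$. For (6), note that $w(\tau)\ge e^{-\tau}$ gives $-w'/w\le1/(1-e^{-\tau})\le1+1/\tau$, and integrate.

We attach three sets of parameters to each site. The definitions leave enough room to compute them from numerical estimates.

1. *An allowance $R_j$.* If $j$ is tight, let $R_j=\sigma_j$. If $j$ is loose, choose a power of two $R_j\in[1,\sigma_j]$ such that

   (a) $R_j=1$ or $h_j(D_j+R_j)\ge\frac12$, and

   (b) $2R_j>\sigma_j$ or $h_j(D_j+2R_j)<1$.

   To find it, start at $R=1$. Keep doubling while $2R\le\sigma_j$ and an estimate of $h_j(D_j+2R)$, accurate to within $\frac18$, is at least $\frac34$.

2. *A multiplicity $m_j$.* Put $\bar h_j=h_j(D_j+R_j)$, and choose an integer $m_j$ with $1\le m_j\bar h_j\le3$.

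3. *Early scales $W_j$.* Choose an integer $n_j\in[2b_j,2b_j+2]$. If $\sigma_j=0$, let $W_j=\emptyset$. Otherwise let $\theta_j$ be the largest power of two not exceeding $\min\{1,\sigma_j\}/10$, and put
$$W_j=\{\theta_j2^{-i}:0\le i<n_j\}\cap[D_j,\infty).$$

A *bundle* $Q$ fills each of the following slots.

- The *route slot* holds a route.
- For each allowance $R$ of a loose site, *large slot $R$* holds a rooted path of regret at most $R$. It may use only loose sites with $R_j=R$.
- For each $R\in\bigcup_jW_j$, *small slot $R$* holds a rooted path of regret at most $R$. It may use only sites with $R\in W_j$.

The *home slot* of $j$ is the route slot if $j$ is tight, and large slot $R_j$ if $j$ is loose. Define

$$A_j(Q)=\frac{\mathbb I\{j\text{ is in its home slot}\}}{m_j},\qquad E_j(Q)=\frac{\#\{\text{small slots containing }j\}}{n_j},$$

and let $a_j(Q)=A_j(Q)+E_j(Q)\in[0,2]$.

Maximizing $\pi\cdot a(Q)$ separates over the slots. The route slot is one orienteering problem. For any other slot $R$, we try each permitted last site $u$ with budget $D_u+R$. This gives a *bundle oracle* with factor $\lambda$.

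The next two lemmas convert between routes and bundles.

*Lemma 4 (From routes to bundles):* For every route $\rho$ there is a weighting of bundles, of total weight at most $300$, such that $\sum_Qx_Qa_j(Q)\ge h_j(\rho)$ for all $j$.

*Proof:* Define bundles $Q^0,Q^1,\dots$ as follows. The route slot holds $\rho$. Small slot $R$ holds the permitted sites with $\tau_j(\rho)\le R$, in their order on $\rho$. Large slot $R$ of $Q^i$ holds the permitted sites of piece $i$ of $\rho$ at scale $R$. Only finitely many bundles are needed. Give $Q^i$ a rational weight at least $180e^{-i}$. Since $180/(1-1/e)<285$, the total can be kept below $300$.

Fix $j\in\rho$, with arrival time $\tau$ and regret $r\le\sigma_j$. Let $q=|\{R\in W_j:\tau\le R\}|$. Put $\gamma=1$ if $j$ is tight, and $\gamma=e^{-\lfloor r/R_j\rfloor}$ if $j$ is loose. The weighting gives $j$ at least $180(\gamma/m_j+q/n_j)$. As $\bar h_j\le3/m_j$, it suffices to prove

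$$h_j(\tau)\le60\gamma\bar h_j+4q/n_j. \tag{7}$$

*Case 1: $r\ge R_j$.* Here $h_j(\tau)\le\bar h_j$. This proves (7) if $j$ is tight or $r<2R_j$. Otherwise $j$ is loose and $2R_j\le r\le\sigma_j$. By (b), the value $h_j(D_j+2R_j)$ is not truncated. Then (4) gives
$$h_j(\tau)\le e^{-(r-2R_j)}h_j(D_j+2R_j)\le e^2\gamma\bar h_j,$$
where the last step uses $R_j\ge1$.

*Case 2: $r<R_j$ and $R_j>1$.* Here $\gamma=1$, and (a) gives $h_j(\tau)\le1\le2\bar h_j$.

*Case 3: $r<R_j\le1$.* Here $\gamma=1$ and $R_j=\min\{1,\sigma_j\}<20\theta_j$. Put $\tau'=\max\{\tau,\theta_j\}\ge D_j$. By (6),
$$w(\tau')\le21e\,w(\tau'+R_j)\le60\,w(D_j+R_j),$$
so $h_j(\tau')\le60\bar h_j$. If $q=0$, then $\tau'=\tau$ and we are done. If $q=n_j$, then (7) is trivial.

Otherwise $\theta_j2^{-q}<\tau\le\theta_j$, and (5) gives
$$h_j(\tau)\le h_j(\tau')+\min\{1,q\ln2/b_j\}.$$
The last term is at most $4q/n_j$. This is clear if $n_j\le4$, and for $n_j>4$ it follows from $b_j\ge(n_j-2)/2>n_j/4$. ■

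*Lemma 5 (From bundles to routes):* Every bundle $Q$ can be converted into at most $3+\log\max\{1,B\}$ routes with $\sum_\rho h_j(\rho)\ge a_j(Q)$ for all $j$.

*Proof:* Use one robot for the route slot and one for each large slot. There are at most $1+\log\max\{1,B\}$ large slots. Their paths extend to routes because $R_j\le\sigma_j$. A site in its home slot has regret at most $R_j$, so it receives at least $\bar h_j\ge1/m_j$. This supplies $A_j(Q)$.

One further robot follows the small slots in increasing order of $R$, returning to $v_s$ between them. Every site in slot $R$ has $D_j\le R$. The path in that slot thus has length at most $2R$, and the return takes at most $R$. Since the scales are distinct powers of two, the sites of slot $R$ are reached by time $5R$.

Keep only first visits. Each remaining site $j$ is reached by time $5\theta_j\le\sigma_j$, so the resulting rooted path extends to a route. If $j$ lies in $q\ge1$ small slots, the smallest has scale at most $\theta_j2^{1-q}$, and $j$ is reached by time $2^{-q}$. By (5), it receives at least $\min\{1,q\ln2/b_j\}\ge q/n_j=E_j(Q)$. ■

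### B. Rounding with prescribed multiplicities

The following theorem is the main step. Its loss does not depend on the demands or on how many distinct demands occur.

*Theorem 1 (Constant-factor rounding for multiple visits):* In a symmetric metric, let $x$ be a weighting of total weight $k$ on rooted paths of regret at most $R\ge0$. Let $m_j\ge0$ be any integers with $m_j\le x(j)$. One can find at most $31k$ rooted paths of regret at most $R$ such that each site $j$ lies on at least $m_j$ of them. The paths use only sites with $m_j\ge1$, and the running time is polynomial in $k$ and the input length.

*Proof:* Delete the sites with $m_j=0$. If none remain, output nothing. Otherwise $k\ge1$, and we put $K=\lceil2k\rceil\le3k$. Order the sites by nonincreasing $m_j$. In this proof, "earlier" and "earliest" refer to that order.

*Step 1: Anchors.* Divide every weighted path into blocks by Lemma 2, and give each block the weight of its path. Initially all blocks are unclaimed. Scan the sites in order. If the unclaimed blocks containing $j$ weigh at least $m_j/2$, make $j$ an *anchor* and let it claim them all. Since $x(j)\ge m_j$, we obtain the following property.

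> (∗) If $j$ is not an anchor, then blocks of total weight at least $m_j/2$ contain both $j$ and an earlier site.

*Step 2: A flow through the anchors.* Shortcut each path to the anchors that claimed its blocks, and append a new sink $z$. At most one site of each block remains, so $D$ strictly increases along the remaining sites. All these paths therefore lie in one acyclic network. Give its arcs the costs $c$, with cost zero on arcs into $z$.

Double the weights, and add $K-2k$ units on the arc $(v_s,z)$. This gives a flow of value $K$ and cost at most $2kR$, with at least $m_j$ units through each anchor $j$. By integrality of minimum-cost flows with lower bounds, we can find an integer flow $F$ with the same properties. By acyclicity, $F$ decomposes into $K$ paths from $v_s$ to $z$, and each anchor $j$ lies on at least $m_j$ of them.

*Step 3: Connecting the other sites.* For a nonempty set $S$ of sites with earliest member $j$, let
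$$f(S)=\begin{cases}0&\text{if $j$ is an anchor},\\ m_j&\text{otherwise.}\end{cases}$$
Put $f(\emptyset)=0$. On the vertex set consisting of $v_s$ and the sites, extend $f$ to sets containing $v_s$ by complementation.

We check (2). Complementing one set exchanges the two alternatives in (2), so we may take $S$ and $T$ to be sets of sites. We may also assume that both are nonempty. Let $u$ and $v$ be their respective earliest members. If $u\notin T$ and $v\notin S$, then $u$ and $v$ are earliest in $S\setminus T$ and $T\setminus S$. Otherwise, say $u\in T$. Then $u$ is earliest in $S\cap T$, and $v$ is earliest in $S\cup T$. In both cases one alternative equals $f(S)+f(T)$.

Let $y_e$ be twice the weight of the blocks that use edge $e$. By (∗), $y$ has total at least $f(S)$ across every cut $S$. By Lemma 2, its $d$-cost is at most $3kR$. To separate the cut constraints, compute for each non-anchor $j$ a minimum cut between $j$ and the set consisting of $v_s$ and all earlier sites. Iterative rounding now gives a multigraph $Y$ with $d(Y)\le6kR$ and at least $f(S)$ edges across every cut $S$.

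*Step 4: Packing.* Form a directed multigraph from $F$ and both orientations of every edge of $Y$. Every site has equal in-degree and out-degree. The sink has in-degree $K$ and out-degree zero, and $\kappa(z)=K$.

We claim that $\kappa(j)\ge m_j$ for every site $j$. Take a vertex set $S$ that contains $j$ but not $v_s$. Let $u$ be its earliest site, so that $m_u\ge m_j$. If $u$ is an anchor, at least $m_u$ paths of $F$ enter $S$. Otherwise at least $m_u$ edges of $Y$ cross $S\setminus\{z\}$, and each gives an arc entering $S$. Menger's theorem proves the claim.

As $m_j\le k\le K$, arborescence packing gives $K$ arc-disjoint arborescences such that each $j$ lies in at least $m_j$ of them and all of them contain $z$. Let $(u_i,z)$ be the arc entering $z$ in the $i$th arborescence, and let $T_i$ be the tree left after deleting $z$. These $K$ arcs are exactly the last arcs of the paths of $F$. The remaining arcs of $F$ thus have total length $c(F)+\sum_iD_{u_i}$. Consequently
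$$\sum_{i=1}^K\bigl(d(T_i)-D_{u_i}\bigr)\le c(F)+2d(Y)\le14kR .$$

*Step 5: Paths.* Double the edges of $T_i$ that are off its path from $v_s$ to $u_i$. This gives a walk from $v_s$ to $u_i$ through all of $T_i$, of length at most $2d(T_i)-D_{u_i}$. Its $c$-length is at most $2(d(T_i)-D_{u_i})$. Keeping first visits yields $K$ rooted paths with the required multiplicities and total regret at most $28kR$.

If $R=0$, we are done. Otherwise Lemma 1 splits these paths into at most $K+28k\le31k$ paths of regret at most $R$, with the same multiplicities. ■

Tight sites need a further argument, because their slacks impose different regret bounds. Treating each slack scale separately would lose a factor $L$. We group the paths into dyadic intervals instead.

*Lemma 6 (Tight sites):* Let $J'$ be a nonempty set of tight sites. Let $x$ be a weighting of routes, of total weight $k$, with $x(j)\ge m_j$ for all $j\in J'$. One can find
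$$O\bigl(k\min\{\log 2|J'|,\ \log^2 2L,\ \log^2 2k\}\bigr)$$
routes such that each $j\in J'$ lies on at least $m_j$ of them.

*Proof:* Note that $k\ge1$. We give a construction for each bound and keep the best result. For the first bound, apply Lemma 3 to the routes in the support of $x$, with values $\mathbb I\{j\in\rho\}/m_j$ and exhaustive search as the oracle.

For the other two, delete all sites outside $J'$ and discard routes with no site. Cut each route at a site $u$ of minimum slack, keeping $u$ in both parts. Every $j\in J'$ receives weight at least $m_j/2$ from the first parts or from the second parts. Exchanging $v_s$ with $v_t$ preserves slacks, route lengths and multiplicities. It therefore suffices to treat the sites that receive at least $m_j/2$ from first parts.

A first part ending at $u$ has regret at most $\sigma_u$. By Lemma 1 it splits into at most two rooted paths of regret at most $\hat\sigma_u$; no splitting is needed if $\sigma_u=0$. Give these paths the *label* $\hat\sigma_u$, and double all weights. The total weight is now at most $4k$. Each site $j$ being treated receives at least $m_j$, entirely from paths with label at most $\hat\sigma_j$.

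Sort the paths by increasing label and divide them into bins $1,\dots,n$ in one of two ways:

- Use one bin for each label, so that $n\le L$.
- Use consecutive bins of weight $\frac12$, the last possibly lighter, dividing the weight of a path between bins where necessary. Then $n\le\lceil8k\rceil$.

Let $p_j$ be the number of initial bins whose labels are all at most $\hat\sigma_j$. In the first binning, every path through $j$ lies in these bins. In the second, the only other bin that can contain such a path is $p_j+1$. In either case bins $1,\dots,p_j$ give $j$ weight at least $m_j-\frac12\ge m_j/2$.

Put $H=1+\lfloor\log n\rfloor$, and consider the intervals of bins $(i2^t,(i+1)2^t]$ with integers $i\ge0$ and $0\le t<H$. Each bin lies in at most $H$ of these intervals. The binary expansion of $p_j$ partitions $\{1,\dots,p_j\}$ into at most $H$ of them. Assign $j$ to an interval of this partition that gives it weight at least $m_j/(2H)$.

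For each interval, multiply the weights of its paths by $2H$ and apply Theorem 1. Use the demands $m_j$ for its assigned sites and zero for all others, and let $R$ be its largest label. Every assigned site has $\sigma_j\ge R$, so the output paths extend to routes. Their total number is at most $31\cdot2H\cdot H\cdot4k$. The two binnings give the two remaining bounds. ■

*Lemma 7 (Rounding bundles):* Let $x$ be a weighting of bundles, of total weight $k$, with $\sum_Qx_Qa_j(Q)\ge1$ on a nonempty set $J'$ of sites. One can meet the thresholds of all sites in $J'$ with
$$O\Bigl(k\bigl(\log(2+B)+\min\{\log 2V,\ \log^2 2L,\ \log^2 4k\}\bigr)\Bigr)$$
routes.

*Proof:* For each large or small slot $R$, let $x_R(j)$ be the weight of the bundles that have $j$ in that slot. Apply Theorem 1 to the paths of the slot, with weights $4x$ and demands $\lfloor4x_R(j)\rfloor$. This gives at most $124k$ paths, each valid for that slot. Combine the outputs for the different slots into $\lfloor124k\rfloor$ bundles, filling unused slots with paths or routes that have no sites. Convert these bundles by Lemma 5.

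Each $j\in J'$ has $\sum_Qx_QE_j(Q)\ge\frac12$ or $\sum_Qx_QA_j(Q)\ge\frac12$. In the first case,
$$\sum_{R\in W_j}\lfloor4x_R(j)\rfloor\ge2n_j-|W_j|\ge n_j,$$
so the values $E_j$ of the new bundles sum to at least one. In the second case, if $j$ is loose, then $\lfloor4x_{R_j}(j)\rfloor\ge m_j$, so their values $A_j$ sum to at least one. Lemma 5 gives (3) for all these sites.

Each remaining site is tight and receives at least $m_j$ from the route slots under the weighting $2x$. Add the routes that Lemma 6 gives for these sites. Every visit to a tight site $j$ contributes at least $\bar h_j\ge1/m_j$, so (3) holds for them too. ■

### C. Algorithm

The complete procedure, `BundleCover`, has four steps.

1. Compute $d$, the slacks, and the parameters $R_j$, $m_j$, $n_j$ and $W_j$.
2. Run the routine of Lemma 3 with the bundle oracle.
3. Give each bundle in the resulting list the weight $1/M$.
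4. Round this weighting by Lemma 7 and return the routes.

The procedure does not need to know $K^*$.

### D. Approximation Guarantees

*Theorem 2 (Approximation for the RSC):* On a feasible undirected instance with revisits allowed, `BundleCover` meets every survival threshold and every visit threshold using
$$O\Bigl(\log\log\frac4{p_s}+\min\{\log 2V,\ \log^2 2L,\ \log^2 2K^*\}\Bigr)\,K^*$$
robots. The implied constant is absolute.

*Proof:* Apply Lemma 4 to every route of an optimal team and add the weightings. By (3), the hypothesis of Lemma 3 holds with $\kappa\le300K^*$. Steps 2 and 3 therefore give a weighting with $\sum_Qx_Qa_j(Q)\ge1$ for all $j$, of total weight at most $2400\lambda K^*+1=O(K^*)$. The result follows from Lemma 7, since $\log(2+B)=O(\log\log(4/p_s))$. ■

A small increase in the budget eliminates all the very small slack scales. This gives a guarantee that depends on neither the graph nor the visit thresholds.

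*Corollary 1 (Bi-criteria approximation):* In the setting of Theorem 2, let $\epsilon\in(0,1]$. One can meet every visit threshold using
$$O\Bigl(\log\log\frac4{p_s}+\Bigl(\log\log\frac4\epsilon\Bigr)^2\Bigr)\,K^*$$
robots, each surviving with probability at least $\max\{e^{-\epsilon}p_s,\,p_s^{1+\epsilon}\}$. Here $K^*$ is the optimum for the original threshold $p_s$.

*Proof:* Run `BundleCover` with budget $B+\eta$, where $\eta=\epsilon\min\{1,B\}$. This gives the stated survival probability and does not increase the optimum. If $B=0$, all slacks vanish and $L=1$. Otherwise every tight slack of the new instance lies in $[\eta,2\eta/\epsilon]$, so $L\le3+\log(1/\epsilon)$. Apply Theorem 2. ■

The same ratio holds with no relaxation if every site lies on some walk from $v_s$ to $v_t$ with survival probability at least $e^\epsilon p_s$. In that case all tight slacks already lie in $[\epsilon,1)$.

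### E. Complexity

We take the edge lengths, $B$ and the thresholds $p_v(j)$ as rational inputs, together with $\epsilon$ or $G$ where they are used. Each $b_j$ is at most the bit length of $p_v(j)$, so there are polynomially many slots. Since $D_j+R_j\le B$, we have $m_j\le3\max\{1,b_je^B\}$. The parameters can thus be computed in time polynomial in $B$ and the input length.

The greedy stage makes $O(K^*\log 2V)$ calls to the bundle oracle. Every call to Theorem 1 has total weight $O(K^*\log 2VK^*)$, and there are polynomially many calls. The algorithm is therefore deterministic and runs in time polynomial in the input length, $B$ and $K^*$. Any algorithm that lists one route per robot needs time at least $K^*$.

### F. Algorithm Variants

*Partial coverage.* The main theorem of [1] also compares incomplete teams with optimal teams of equal coverage. Our guarantees extend to that benchmark. Unlike in [1], the target is specified in advance, and the teams for different targets need not be nested.

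*Theorem 3 (Partial coverage):* In the setting of Theorem 2, let a target $G$ be given. One can find a team of routes $X$ with $g(X)\ge G$ that obeys the size bound of Theorem 2 with $K_G^*$ in place of $K^*$. The running time is polynomial in the input length, $B$ and $K_G^*$. Corollary 1 extends in the same way.

*Proof:* We first linearize $g$. Let $\phi_j(t)=\min\{p_v(j),1-e^{-t}\}$. Then $g(X)=\sum_j\phi_j(t_j)$, where $t_j$ is the sum of $w(\tau_j(\rho))$ over the routes through $j$. Put $\beta_j=\min\{b_j,\ln2\}$. The values
$$\phi_{j,i}=\phi_j(i\beta_j)=\min\{p_v(j),1-2^{-i}\}$$
are rational. Their piecewise linear interpolant is
$$\psi_j(t)=\sum_{i\ge1}\mu_{j,i}\min\Bigl\{1,\frac{t}{i\beta_j}\Bigr\},\qquad \mu_{j,i}=i\,(2\phi_{j,i}-\phi_{j,i-1}-\phi_{j,i+1})\ge0 .$$
Only the terms with $i\le\lceil b_j/\ln2\rceil$ can be nonzero. We claim that
$$\psi_j(t)\le\phi_j(t)\le\psi_j(2t). \tag{8}$$
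The first inequality follows from concavity. For the second, if $t\ge\beta_j/2$, then $[t,2t]$ contains a multiple of $\beta_j$, and monotonicity applies. If $t<\beta_j/2$, then $\psi_j(2t)=2t(1-e^{-\beta_j})/\beta_j\ge t\ge\phi_j(t)$.

Replace each site $j$ by co-located copies $u=(j,i)$, one for each nonzero term, with requirement $b_u=i\beta_j$ and profit $\mu_u=\mu_{j,i}$. A route through one copy can visit all the copies at the same time. Define the profit of a team to be $\sum_u\mu_u\min\{1,\sum_\rho h_u(\rho)\}$. By (8), a team with profit at least $G$ has coverage at least $G$. Also by (8), an optimal team taken twice has profit at least $G$. Lemma 4 then shows that the linear program
$$\min\sum_Qx_Q\quad\text{s.t.}\quad\sum_u\mu_uy_u\ge G,\qquad y_u\le\sum_Qx_Qa_u(Q),\qquad 0\le y\le1,\quad x\ge0$$
has value at most $600K_G^*$.

We solve it by approximate separation, as in [19]. Its dual maximizes $G\nu-\sum_u\zeta_u$ over $\nu,\zeta,\pi\ge0$, subject to $\nu\mu_u\le\pi_u+\zeta_u$ for all $u$ and $\pi\cdot a(Q)\le1$ for all $Q$. For $\kappa=1,2,4,\dots$, require the dual objective to be at least $\kappa$ and run the ellipsoid method, using the bundle oracle to look for violated constraints.

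If a point is accepted, dividing it by $\lambda$ makes it dual feasible, so $\kappa\le600\lambda K_G^*$. At the first $\kappa$ for which emptiness is certified, the polynomially many bundles generated support a primal solution $(x,y)$ of weight $k<\kappa\le1200\lambda K_G^*$.

Call a copy *heavy* if $y_u\ge\frac12$, and *light* otherwise. Lemma 7 applied to $2x$ satisfies all heavy copies. When that lemma invokes Lemma 6, keep for each original site only the remaining copy with largest $m_u$, and insert the other copies afterwards. The bound then holds with the original $V$ and $L$.

For the light copies, draw $\lceil4k\rceil$ bundles $Q_i$ independently from the distribution $x/k$. Put
$$Z_u=1-\prod_i\bigl(1-a_u(Q_i)/2\bigr)\le\min\Bigl\{1,\sum_ia_u(Q_i)\Bigr\}.$$
For light $u$ we have $\mathbb E Z_u\ge1-e^{-2y_u}\ge y_u$. The conditional expectations of $Z_u$ are explicit products. We can therefore fix the draws one at a time so that $\sum_{\text{light}}\mu_uZ_u\ge\sum_{\text{light}}\mu_uy_u$. Convert these bundles by Lemma 5.

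The combined team has profit at least $\sum_u\mu_uy_u\ge G$ and has the stated size. The proof of Corollary 1 applies unchanged. ■

*Directed graphs.* Theorem 1 and the concatenation in Lemma 5 use symmetry. Without them, the estimates of Section IV-A still remove $\Delta_K$ and the factor $1/p_s$.

*Theorem 4 (Directed graphs):* Consider a feasible directed instance with revisits allowed, and put $b=\max_jb_j$. Given a directed orienteering oracle with factor $\lambda$, one can meet all thresholds with
$$O\bigl(\lambda\,\log(2V)\,\log(2+B+b)\bigr)\,K^*$$
robots. The running time and the number of oracle calls are polynomial in the input length, $B$, $\lambda$ and $K^*$.

*Proof:* The properties of $c$ stated before Lemma 1, and that lemma itself, hold without symmetry. Choose a positive integer $I=O(\log(2+b))$ with $(2^I-1)\ln2\ge b$. Let $\mathcal R$ consist of the powers of two in $[1,B]$ and the numbers $2^{-2^i}$ for $1\le i\le I$. We use two kinds of objects:

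- a route, which gives each of its sites the value $h_j(D_j+\sigma_j)$;
- for $R\in\mathcal R$, a rooted path of regret at most $R$ on sites with $\sigma_j\ge R$, which gives each of its sites the value $h_j(D_j+R)$.

Each object yields one route that contributes at least these values to (3). Orienteering provides a factor-$\lambda$ oracle for the objects, as before.

Given a route $\rho$, put weight $1$ on $\rho$. For each $R\in\mathcal R$ and $i\ge0$, put weight $2^{-i}$ on piece $i$ of $\rho$ at scale $R$, restricted to the permitted sites. The total weight is $O(|\mathcal R|)$. We claim that each $j\in\rho$ receives $\Omega(h_j(\tau))$, where $\tau=\tau_j(\rho)$.

In the notation of Lemma 4, site $j$ receives at least $\gamma\bar h_j$. This settles Cases 1 and 2 of that lemma. It also settles Case 3 when $\tau\ge\frac14$, because (6) then gives $h_j(\tau)\le5e\,\bar h_j$.

If $\tau<\frac14$, let $R\le\frac14$ be the smallest member of $\mathcal R$ greater than $\tau$. The site receives at least $h_j(2R)$. This comes from piece $0$ at scale $R$ if $\sigma_j\ge R$, and from $\rho$ otherwise. If $R=\min\mathcal R$, then $h_j(2R)=1$ by (5) and the choice of $I$. Otherwise $\tau\ge R^2$, and (5) gives
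$$w(\tau)\le w(2R)+\ln(2/R)\le4w(2R).$$
This proves the claim.

An optimal team thus yields a fractional cover of weight $O(|\mathcal R|K^*)$. Round the values down to rationals within a factor of two, apply Lemma 3, and send one robot for each object in the list. ■

The recent preprint [13] provides a polynomial-time directed oracle with constant $\lambda$.

## V. Conclusion

On undirected graphs with revisits, the RSC has an approximation ratio that is independent of the visit thresholds and doubly logarithmic in $1/p_s$. With a slightly relaxed survival threshold, the ratio is also independent of the graph. The proof expresses visit probabilities as counts of regret-bounded visits and rounds those counts with constant loss.

We have not shown that the dependence on $p_s$ is necessary, or that the squared logarithms are optimal. A directed analogue of Theorem 1 and an extension to heterogeneous teams are natural next steps. Practical use would require smaller constants and an experimental comparison with the greedy algorithm of [1].
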